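# Exact information-theoretic limits of learning sparse layered Bayesian networks

Claude

*Autonomous unpublished manuscript*

We determine the optimal probability of recovering a uniformly random layered Bayesian network on $M$ variables from $c\log M$ samples, up to a vanishing error and for all but finitely many $c$. The layers are known, and the depth $L$ and in-degree bound $S$ are fixed. Layer sizes have polynomial orders that do not increase from parents to children. The conditional distributions, discrete or continuous, come from any fixed finite collection of positive densities that depend on all their arguments. We show that, with probability tending to one, the optimal estimator succeeds exactly when $c$ exceeds an explicit cost determined by the ancestral graphs of the nodes. For finite alphabets, the same performance is possible without knowing the conditional distributions. The phase transition need not be sharp: the optimal success probability can tend to $e^{-2}$ on a whole interval of $c$. For Gaussian averaging networks with equal layers it is sharp, at $c=4/\log(1+1/(2S^2))$.

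## 1 Introduction

**Motivation:** Ghoshal and Honorio [1] studied networks whose nodes are arranged in $L$ layers, each node having at most $S$ parents in the layer above. For equal layers and fixed $S,L$, their main theorem shows that every estimator fails with probability at least $1/2$ when the sample size satisfies
$$N\le(1-o(1))\frac{S\log M}{2K_{\max}}.\tag{1}$$
Here $K_{\max}$ is the largest expected Kullback-Leibler (KL) divergence between the conditional distributions of a node under two parent sets. They left sharp phase transitions as a question for future work. We answer that question for bounded depth and in-degree, under the assumptions in Section 3.

**Comparison with support recovery:** Finding the parents of one node among independent candidates is a support recovery problem, whose exact threshold is given by conditional mutual informations [9, 10]. A network differs in three ways. Many nodes must be recovered at once, so rare samples matter. Candidate parents with common ancestors are dependent, and can be much harder to tell apart. Finally, a bounded number of nodes with unusual ancestry can decide the outcome.

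**Contribution:** Under Assumptions (A1)–(A3) below, we prove the following.

- (I) We replace the necessary condition of [1] by a formula for the optimal success probability, accurate to $o(1)$ (Theorem 1).
- (II) For equal layers with common conditional distributions in each layer, we locate both ends of the transition (Corollary 1). The lower end is always more than twice the bound (1), and the ratio is unbounded even for $S=1$ and $L=3$. The two ends can differ.
- (III) For finite alphabets, an estimator that does not know the probability tables attains the same success probability (Theorem 2).

**Outline:** Section 2 reviews earlier results and Section 3 states the model. Section 4 gives the theorems, Section 5 applies them, and Section 6 lists what remains open. Complete proofs are in the Appendix.

## 2 Related Work

The published version [2] of [1] extends the Fano bound to general directed acyclic graphs (DAGs). Later work obtained minimax rates up to constants, or up to factors depending on the in-degree. It covers equal-variance Gaussian DAGs [3, 4] and polyforests [5]. Those results concern worst-case classes with unknown ordering, and they do not identify leading constants. For random dynamical networks, Kang and Hajek [6] give lower bounds on edgewise errors, and Du, Ha and Solé-Pi [7] find the recovery threshold of the voter model up to constants. Makur, Mossel and Polyanskiy [8] study information propagation in random layered networks. We know of no earlier exact threshold for the sparse ensembles of [1] with a growing number of children.

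The closest exact results concern a single response. They go back to Malyutov [9] and were generalized by Scarlett and Cevher [10]. The latter also express the error probability through a random threshold, which in their setting comes from random coefficients.

Several of our tools are classical. The function $E(\rho)$ and the union bound raised to a power $\rho$ are due to Gallager [11]. Tightness of such exponents for independent random codewords is known for one user [12] and two users [13]. We also use the change of measure of Verdú and Han [14], the second moment method for small subgraphs [15], and the method of types and maximum mutual information decoding [16]. What we add is the treatment of "codewords" that are themselves generated by a random network and shared by many decoding problems.

## 3 Problem Formulation

Fix $S\ge1$ and $L\ge2$, and let $M\to\infty$. Layer $l$ has $M_l$ nodes, and $l(u)$ denotes the layer of node $u$. Nodes of the top layer $L$ have no parents. Every other node independently picks a uniformly random set of at most $S$ parents in the next layer up. The resulting network $\bar f$ is uniform on the ensemble $\mathcal F_{M,L,S}$ of [1]. We assume the following throughout.

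- **(A1)** The nodes fall into a fixed finite number of classes, each contained in one layer. The class of $u$ has size $\Theta(M^{a_u})$ for a fixed $a_u\ge0$. Hence $M_l=\Theta(M^{\alpha_l})$ for some $\alpha_l$, and we require $\alpha_1\le\dots\le\alpha_L=1$. Nodes are numbered class by class, in a fixed order of classes.
- **(A2)** Variables take values in a standard Borel space with a $\sigma$-finite measure $\mu$. Given its parents, listed in increasing order, a node has density $W(y\mid x_1,\dots,x_k)$. This function depends only on the class of the node and the list of classes of its parents, and not on $M$.
- **(A3)** Every such density is positive, and none agrees almost everywhere with a function that omits one of the $x_i$.

Both special ensembles of [1] satisfy the condition on layer sizes: $\mathcal F_{M/L,S}$, which has equal layers, and $\mathcal F_{M-1,S}$, which has a single child.

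The learner observes $N$ i.i.d. samples and knows $S$, the layers and the classes. Except in Theorem 2, it also knows the densities. Let $P^*$ be the largest achievable value of $\Pr\{\hat f=\bar f\}$. Since the prior is uniform, $P^*$ is attained by the maximum likelihood estimator $\hat f_{\rm ML}$, which treats each node separately. We break ties in favor of a parent set with the largest sum of node numbers. Logarithms are natural.

## 4 Main Results

For a node $v$ below the top layer and a candidate parent set $\pi$, take $v$, the edges from $\pi$ to $v$, and all ancestors of $\pi$ in $\bar f$ with their edges. Erase the node numbers, but keep the classes and the relative order. We call the result the *pedigree* of $(v,\pi)$, and write $H_v$ when $\pi$ is the true parent set. There are finitely many pedigrees.

In a pedigree $H$, let $o$ be the sink, $Y=X_o$, and $A=H\setminus\{o\}$. Let $W$ be the conditional density of the sink and $P$ the joint law of one sample on $H$. A set of nodes is *ancestral* if it contains the parents of all its members. A *cut* is an ancestral set $Z\subsetneq A$, possibly empty. It represents the ancestry that the true parent set shares with a rival.

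With $\alpha_{L+1}=0$, define the weights
$$w(U)=\sum_{u\in U}\bigl(a_u-S\alpha_{l(u)+1}\bigr),\qquad r(Z)=w(A\setminus Z).$$
The expected number of nodes with pedigree $H$ is $O(M^{w(H)})$.

**Lemma 1 (Weights).** *For every pedigree $H$:*

- *(a) $w(T)\ge w(H)$ for every nonempty ancestral $T\subseteq H$.*
- *(b) $w(H)\le a_u$ for every $u\in H$, and $w(H)\le0$ if $o$ has fewer than $S$ parents.*
- *(c) If a cut $Z$ omits exactly $k$ parents of $o$, then $r(Z)\le k$.*

For $0<\rho\le1$, define
$$E_{H,Z}(\rho)=-\log\mathbb E\int\Bigl(\mathbb E\bigl[W(y\mid X_{\mathrm{pa}(o)})^{1/(1+\rho)}\bigm|X_Z\bigr]\Bigr)^{1+\rho}d\mu(y),\tag{2}$$
and let $I_{H,Z}=\mathbb I(Y;X_A\mid X_Z)$. Every cut omits a parent of $o$, so (A3) and the strict Jensen inequality give $0<E_{H,Z}(\rho)<\infty$. The *costs* of a cut, a pedigree and a network are
$$c(H,Z)=\inf_{0<\rho\le1}\frac{w(H)+\rho\,r(Z)}{E_{H,Z}(\rho)},\qquad c(H)=\max\Bigl\{0,\max_Zc(H,Z)\Bigr\},\qquad c(\bar f)=\max_vc(H_v).$$

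**Theorem 1 (Necessary and sufficient conditions for structure recovery).** *Assume (A1)–(A3), with $S$ and $L$ fixed. Let $N/\log M\to c\in(0,\infty)$, where $c$ is none of the finitely many numbers $c(H)$. Then, with probability tending to one, $\hat f_{\rm ML}=\bar f$ if and only if $c(\bar f)<c$. Consequently,*
$$P^*=\Pr\{c(\bar f)<c\}+o(1).$$
*Moreover, $P^*\to0$ if $c<c(H)$ for some pedigree with $w(H)>0$.*

*Proof Sketch.* Hölder's inequality bounds the confusion between two pedigrees by a geometric mean of the bounds for confusing each with a duplicate of itself. This gives sufficiency. For necessity, we duplicate a pedigree outside a suitable cut and tilt its distribution. A second moment argument finds a node at which the duplicate is at least as likely as the truth. Pedigrees of weight zero are handled by a change of measure. $\square$

For $\mathcal F_{M-1,S}$ with i.i.d. top nodes, the theorem gives the threshold $\max_U|U|/\mathbb I(Y;X_U\mid X_{U^c})$, over nonempty sets $U$ of parents. This is the known single-response formula [9, 10].

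For equal layers, the first transition has a short description. Consider the complete $S$-ary tree with its sink in layer $l$ and its leaves in layer $L$. For nonempty $U\subseteq\{1,\dots,S\}$, let $E_{l,U}$ be (2) with conditioning on the sink's parents outside $U$. For $l\le L-2$, let $E_{l,i,j}$ be (2) with conditioning on all its parents except the $i$-th, and on the $j$-th parent of the $i$-th. Set
$$c_-=\max\left\{\max_{l,U}\ \inf_{0<\rho\le1}\frac{1+\rho|U|}{E_{l,U}(\rho)},\ \ \max_{l,i,j}\frac1{E_{l,i,j}(1)}\right\},\tag{3}$$
$$c_+=\max\left\{c_-,\ \max_{H:\,w(H)=0}\ \max_Z\frac{r(Z)}{I_{H,Z}}\right\}.$$

**Corollary 1 (Equal layers).** *Assume (A1)–(A3), with equal layers and one class per layer. Let $N/\log M\to c\in(0,\infty)$.*

- *(A) If $c<c_-$, then $P^*\to0$.*
- *(B) If $c_-<c<c_+$, then $0<\liminf P^*\le\limsup P^*<1$.*
- *(C) If $c>c_+$, then $P^*\to1$.*

*Furthermore, $c_-\ge(S+1)/K_{\max}$.*

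The transition is therefore sharp exactly when $c_-=c_+$. The first term of (3) accounts for replacing parents by unrelated nodes. The second accounts for replacing a parent by a node with which it shares a parent, and is absent when $L=2$.

**Theorem 2 (Unknown tables).** *In the setting of Theorem 1, suppose the alphabet is finite. There is an estimator that does not know the conditional probability tables, uses $O(NM^{S+1})$ arithmetic operations, and recovers $\bar f$ with probability $P^*-o(1)$.*

*Proof Sketch.* We decode from the top layer down and estimate the tables along the way. Each candidate is scored by an empirical divergence involving all of its ancestors, penalized by their weight. $\square$

## 5 Implications for Commonly Used Bayesian Networks

In this section the layers are equal, and each layer is one class unless stated otherwise. Table 1 summarizes the results.

| Model | Lower bound from [1] | Exact threshold below which $P^*\to0$ |
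|---|---|---|
| General | $S/(2K_{\max})$ | (3), at least $(S+1)/K_{\max}$ |
| Noisy-OR | $S/(4\lvert\log\theta\rvert)$ | (3), at least $S^2/(\theta\log\theta)^2$ |
| Logistic | $1/(2\lvert b\rvert)$ | (3), at least $64/b^2$ |
| Gaussian, zero means | $S/(4(L-1)^2)$ | $4/\log(1+1/(2S^2))$ |

Table 1: Coefficients of $\log M$ for fixed $S$ and $L$.

### 5.1 Conditional Probability Table Bayesian Networks

**Corollary 2 (A plateau, and the effect of depth).** *Let the variables be binary. Let parentless nodes be uniform, and let a node with one parent copy it with error probability $p\in(0,1/2)$.*

- *(A) Take $S=L=2$ and any two-parent table satisfying (A3). For $p$ close enough to $1/2$, we have $c_-<c_+$, and $P^*\to e^{-2}$ for every $c\in(c_-,c_+)$.*
- *(B) Take $S=1$. Then $c_-=c_+$. As $p\to0$, this threshold stays bounded if $L=2$ and is asymptotic to $1/(2p)$ if $L\ge3$.*

**Remarks:** Part (A) shows that the ensembles of [1] need not have a sharp transition. In part (B), $K_{\max}\to\infty$, so the coefficient in (1) tends to zero. For $L\ge3$ the true coefficient tends to infinity, because siblings become nearly identical.

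### 5.2 Noisy-OR and Logistic Regression Bayesian Networks

In the noisy-OR model of [1], top nodes are Bernoulli$(\theta)$ with $0<\theta\le1/2$. Every other node is zero with probability $\theta^{1+t}$, where $t$ is the average of its parents, or zero if it has none. In the logistic model with a fixed common weight $b\ne0$, a $\{0,1\}$-valued node has log-odds equal to $b$ times the sum of its parents. Corollary 1 gives the exact transition points of both models.

**Corollary 3.** *For noisy-OR networks, $c_-\ge S^2/(\theta\log\theta)^2$. For logistic networks with common weight $b\neq0$, $c_-\ge64/b^2$, and the transition is sharp if $S|b|\le0.9$.*

### 5.3 Gaussian Bayesian Networks

Let each node be the average of its parents plus independent $\mathcal N(0,\sigma^2)$ noise. Parentless nodes have variance $\sigma^2$ and a mean determined by their class. Here we allow several classes per layer, as in (A1).

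**Corollary 4.** *In this model, let $N/\log M\to c\in(0,\infty)$ and $c_G=4/\log(1+1/(2S^2))$. Then $P^*\to0$ if $c<c_G$, and $P^*\to1$ if $c>c_G$.*

**Remarks:** The threshold is about $8S^2\log M$. It does not depend on the means, the noise variance or the fixed depth, all of which appear in the Gaussian bound of [1].

## 6 Conclusion

Under (A1)–(A3), the number of samples needed to recover a random layered network of bounded depth and in-degree is set by its most costly pedigree. This yields exact constants and explains why the transition can fail to be sharp. The bound of [1] also applies to non-sparse networks, growing $S$ or $L$, arbitrary layer sizes and unboundedly many different tables. Our theorems do not cover those cases, nor the case of unknown layers.

## References

[1] A. Ghoshal and J. Honorio. Information-theoretic limits of learning the structure of Bayesian networks. Early version of arXiv:1601.07460, 2016.

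[2] A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. *AISTATS*, 2017.

[3] M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

[4] C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

[5] M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

[6] X. Kang and B. Hajek. Lower bounds on information requirements for causal network inference. arXiv:2102.00055, 2021.

[7] H. Du, S. Ha, and O. Solé-Pi. Sharp threshold for network recovery from voter model dynamics. arXiv:2504.04748, 2025.

[8] A. Makur, E. Mossel, and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. arXiv:1811.03946, 2018.

[9] M. B. Malyutov. The separating property of random matrices. *Mathematical Notes*, 23(1):84–91, 1978.

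[10] J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inf. Theory*, 2017.

[11] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.

[12] R. G. Gallager. The random coding bound is tight for the average code. *IEEE Trans. Inf. Theory*, 1973.

[13] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas. Multiuser random coding techniques for mismatched decoding. *IEEE Trans. Inf. Theory*, 2016.

[14] S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.

[15] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[16] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd edition, Cambridge University Press, 2011.

[17] T. van Erven and P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

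## Appendix

### Proofs for Main Results

**Copies.** Let $U$ be a fixed ordered, class-labelled layered graph of in-degree at most $S$. An *embedding* is an injection $\phi$ of $U$ into the nodes that preserves classes and order. It is a *copy* if the parent set of each $\phi(u)$ in $\bar f$ is exactly $\phi(\mathrm{pa}(u))$.

There are $O(M^{a_u})$ choices for $\phi(u)$, and that node has a prescribed parent set with probability $\Theta(M^{-S\alpha_{l(u)+1}})$. So the expected number of copies is $O(M^{w(U)})$. It is $\Theta(M^{w(U)})$ if all $a_u>0$ and the order of $U$ respects the order of classes.

Generate each node's parent set and sampling noise independently of those of other nodes. Whether $\phi$ is a copy, and the data on it if it is, depend only on the randomness of the nodes in its image. This gives the following fact.

**(Ext)** Condition on the parent sets and data of a fixed set $R$ of boundedly many nodes, and suppose $R$ is ancestral. Let $T\subseteq U$ be ancestral. The expected number of copies sending $T$ into $R$ and $U\setminus T$ outside $R$ is $O(M^{w(U\setminus T)})$. Given that such an embedding is a copy, its samples on $U\setminus T$ are drawn independently from the conditional law of the network $U$ given the values on $T$.

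*Proof of Lemma 1.* Let $\mathrm{pa}(B)$ be the set of all parents of members of $B\subseteq H$. Each node has at most $S$ parents, all in the next layer, so
$$w(B)\le\sum_{u\in B}a_u-\sum_{p\in\mathrm{pa}(B)}\alpha_{l(p)}.\tag{4}$$
Recall also that $a_u\le\alpha_{l(u)}$.

(a) Suppose $T\ne H$ and put $B=H\setminus T$, so that $o\in B$. Every other member of $B$ has a child in $B$, and $\mathrm{pa}(B)$ also contains some $p\in T$. Thus $w(B)\le a_o-\alpha_{l(p)}\le0$.

(b) Taking $B=H$ gives $w(H)\le a_o-\sum_{u\in A}(\alpha_{l(u)}-a_u)$. This is at most each $a_u$, because $a_o\le\alpha_{l(u)}$. If $o$ has fewer than $S$ parents, we may subtract a further $\alpha_{l(o)+1}\ge a_o$.

(c) Take $B=A\setminus Z$. All but $k$ of its members lie in $\mathrm{pa}(B)$, and every $a_u\le1$. $\square$

For a law $Q$ on $(X_A,Y)$ and an ancestral $Z\subseteq A$, define
$$J_Z(Q)=\mathbb{KL}\bigl(Q\,\big\|\,Q_{Z,Y}\otimes P_{A\setminus Z\mid Z}\bigr).$$
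This is convex in $Q$, and $J_A=0$. The next lemma records two standard properties of Gallager's function, with a proof for general alphabets.

**Lemma 2.** *For every cut $Z$ and $0<\rho\le1$,*
$$E_{H,Z}(\rho)=\min_Q\{\mathbb{KL}(Q\|P)+\rho J_Z(Q)\}.$$
*Moreover, $\sup_{0<\rho\le1}E_{H,Z}(\rho)/\rho=I_{H,Z}$.*

*Proof.* Drop the subscripts, and put $s=1/(1+\rho)$, $B=A\setminus Z$ and $G(y,x_Z)=\mathbb E[W^s\mid x_Z]$. Let $Q_\rho$ have density $e^{E(\rho)}G^\rho W^s$ with respect to $P_A\otimes\mu$. Then
$$\frac{dQ_\rho}{dP}=e^{E(\rho)}\Bigl(\frac G{W^s}\Bigr)^{\rho},\qquad\frac{d(Q_\rho)_{B\mid Z,Y}}{dP_{B\mid Z}}=\frac{W^s}G.$$
Hence $\mathbb{KL}(Q\|P)+\rho J_Z(Q)$ equals
$$E(\rho)+\mathbb{KL}(Q\|Q_\rho)+\rho\,\mathbb{KL}\bigl(Q\|Q_{Z,Y}\otimes(Q_\rho)_{B\mid Z,Y}\bigr),$$
which proves the first claim. Taking $Q=P$ gives $E(\rho)\le\rho I$.

Let $D_s$ be the Rényi divergence of order $s$ of $P_{B\mid Z,Y}$ from $P_{B\mid Z}$. Then $e^{-E(\rho)}=\mathbb E e^{-\rho D_s}$, so $E(\rho)/\rho\ge\mathbb E[(1-e^{-\rho D_s})/\rho]$. As $s\uparrow1$, $D_s$ increases to the KL divergence [17]. Fatou's lemma gives $\liminf_{\rho\downarrow0}E(\rho)/\rho\ge I$. $\square$

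*Proof of Theorem 1.* Write
$$\Phi_{H,Z}(\rho)=w(H)+\rho\,r(Z)-cE_{H,Z}(\rho).$$
Call $H$ *good* if $c(H)<c$. Every cut of a good pedigree has $\Phi_{H,Z}(\rho)<0$ for some $\rho\in(0,1]$. We also use this notation for $Z=A$, where $r=E=0$.

**Step 1: Sufficiency.** Consider the estimator that decodes from the top down and maximizes likelihood over candidates with good pedigrees. Suppose $c(\bar f)<c$ and this estimator errs. In the highest layer with an error, some node with true parent set $\pi$ has a rival $\pi'\ne\pi$ of at least equal likelihood, and their pedigrees $H,H'$ are both good.

The nodes shared by the two pedigrees, apart from the sink, form ancestral sets $Z\subseteq A$ and $Z'\subseteq A'$, which we identify. Fix one of the finitely many tuples $(H,Z,H',Z')$. With $r=r(Z)$ and $r'=r(Z')$,
$$w(H)-r=w(H')-r'.\tag{5}$$
If $Z=A$, then $\pi\subsetneq\pi'$, so $\Phi_{H,Z}=w(H)\le0$ by Lemma 1(b). The same holds with primes, and the two cases cannot occur together. We can therefore choose $\rho_1,\rho_2\in(0,1]$ so that $\Phi_{H,Z}(\rho_1)$ and $\Phi_{H',Z'}(\rho_2)$ are nonpositive and at least one is negative.

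Set $\lambda=\rho_1/(1+\rho_1)$ and $\rho=\lambda(1+\rho_2)\le1$. Let
$$G=\mathbb E[W^{1/(1+\rho_1)}\mid X_Z],\qquad G'=\mathbb E[(W')^{1/(1+\rho_2)}\mid X_Z].$$
Condition on a copy of $H$ and its data. By (Ext), Markov's inequality and $\min\{1,t\}\le t^\rho$, a rival of this kind has at least equal likelihood with probability at most
$$\Bigl(O(M^{r'})\prod_{n=1}^N\frac{G'_n}{W_n^{1/(1+\rho_2)}}\Bigr)^\rho,$$
where the subscript $n$ denotes evaluation at sample $n$. By Hölder's inequality, the expectation of the factor for one sample is
$$\mathbb E\int(G^{1+\rho_1})^{1-\lambda}\bigl((G')^{1+\rho_2}\bigr)^\lambda d\mu\le e^{-(1-\lambda)E_{H,Z}(\rho_1)-\lambda E_{H',Z'}(\rho_2)}.$$
By (5), $w(H)+\rho r'=(1-\lambda)(w(H)+\rho_1r)+\lambda(w(H')+\rho_2r')$. Summing over embeddings of $H$ thus bounds the probability of this kind of error by
$$M^{(1-\lambda)\Phi_{H,Z}(\rho_1)+\lambda\Phi_{H',Z'}(\rho_2)+o(1)}\to0.$$
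Hence $P^*\ge\Pr\{c(\bar f)<c\}-o(1)$.

It remains to prove that $\Pr\{\hat f_{\rm ML}=\bar f,\ c(\bar f)>c\}\to0$. Together with Step 1, this also gives $\Pr\{\hat f_{\rm ML}\ne\bar f,\ c(\bar f)<c\}\to0$. Pedigrees of negative weight occur with vanishing probability, which leaves two cases.

**Step 2: Necessity at weight zero.** Let $w(H)=0$ and $c<c(H,Z)$. Put $r=r(Z)$ and $I=I_{H,Z}$. Lemma 2 gives $cI<r$, so we can choose $\epsilon>0$ with $c(I+\epsilon)<r$.

Let $\bar W=\mathbb E[W\mid X_Z]$. Call a copy of $H$ *typical* if $\prod_nW_n/\bar W_n\le e^{N(I+\epsilon)}$. The expected number of copies is $O(1)$, so the law of large numbers shows that all of them are typical with probability $1-o(1)$.

Fix a node $v$ in the class of $o$, and let $\Gamma$ be its number of candidate parent sets. Condition on the graph and data in the higher layers. The estimate at $v$ is then a function $\hat\pi(\mathbf y)$ of its own samples. The probability that $v$ is the sink of a typical copy and is decoded correctly is at most
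$$\frac{e^{N(I+\epsilon)}}\Gamma\sum_\pi\int_{\hat\pi(\mathbf y)=\pi}\prod_n\bar W\bigl(y_n\mid x_{Z(\pi),n}\bigr)\,d\mu^N(\mathbf y).$$
The sum is over candidates with pedigree $H$, and $Z(\pi)$ is the corresponding copy of $Z$.

The decision regions are disjoint, so candidates with the same $Z(\pi)$ contribute at most one to the sum. The expected number of copies of $Z$ is $O(M^{w(Z)})$. Summing over $v$ gives
$$O(M^{w(\{o\})+w(Z)})\,e^{N(I+\epsilon)}=M^{-r+c(I+\epsilon)+o(1)}\to0.$$
So, with probability $1-o(1)$, no node with pedigree $H$ is decoded correctly.

**Step 3: Necessity at positive weight.** Let $w(H)>0$ and $c<c(H,Z_0)$. We show that $P^*\to0$.

*Choosing a tilted law.* Define the concave functions
$$h(Q)=w(H)-c\,\mathbb{KL}(Q\|P),\qquad h_1(Q)=h(Q)+r(Z_0)-cJ_{Z_0}(Q).$$
For $\rho\in(0,1]$, the minimizer $Q_\rho$ of Lemma 2 satisfies
$$(1-\rho)h(Q_\rho)+\rho h_1(Q_\rho)=\Phi_{H,Z_0}(\rho)>0.$$
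Also $h(Q_\rho)>0$ for small $\rho$, since then
$$c\,\mathbb{KL}(Q_\rho\|P)\le cE_{H,Z_0}(\rho)\le\frac c{c(H,Z_0)}\bigl(w(H)+\rho r(Z_0)\bigr)<w(H).$$
Thus no functional $(1-t)h+th_1$ with $t\in[0,1]$ is nonpositive at every $Q_\rho$. By separation in $\mathbb R^2$, the convex hull of the points $(h(Q_\rho),h_1(Q_\rho))$ meets the open positive quadrant. By concavity, some finite mixture $Q$ has $h(Q)>0$ and $h_1(Q)>0$.

*Choosing a cut.* Put $h=h(Q)$, and let $g(Z)=r(Z)-cJ_Z(Q)$ for ancestral $Z$ with $Z_0\subseteq Z\subseteq A$. These numbers are finite by the chain rule, and $g(A)=0$. Let $Z$ maximize $g$ among cuts containing $Z_0$. Then $h+g(Z)>0$.

*Duplicating the pedigree.* Let $B=A\setminus Z$. Form $\tilde H$ by adding a twin $u'$ of each $u\in B$, in the same class and immediately after $u$ in the order. The parents of $u'$ are those of $u$, with members of $B$ replaced by their twins. The same replacement in $\mathrm{pa}(o)$ defines a rival parent set. It uses the same density $W$, and has a larger sum of node numbers under every embedding.

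Let $\tilde P$ be the law of the network $\tilde H$. Let $\tilde Q$ extend $Q$ by making $X_{B'}$ a conditionally independent replicate of $X_B$ given $(X_Z,Y)$. For ancestral $T\subseteq\tilde H$, put
$$D_T=\mathbb{KL}(\tilde Q_T\|\tilde P_T),\qquad F(T)=w(T)-cD_T.$$
We claim that $F(T)>0$ whenever $T\ne\emptyset$.

- Suppose $T\supseteq H$. Then $T=H\cup C'$ with $C\subseteq B$ and $Z\cup C$ ancestral. The chain rule gives $D_T=\mathbb{KL}(Q\|P)+J_Z(Q)-J_{Z\cup C}(Q)$, so $F(T)=h+g(Z)-g(Z\cup C)$. This is at least $h$ if $C\ne B$, by the choice of $Z$. It equals $h+g(Z)$ if $C=B$.
- Suppose $T\cap H\ne\emptyset$. Lemma 1(a) gives $w(T)\ge w(T\cup H)$, and data processing gives $D_T\le D_{T\cup H}$. So $F(T)\ge F(T\cup H)>0$.
- Suppose $T\cap H=\emptyset$. Then $T$ is the twin of a nonempty ancestral set $C\subseteq H$, and $F(T)=F(C)>0$.

*The second moment.* Fix $\epsilon>0$ with $3c\epsilon<\min_{T\ne\emptyset}F(T)$, and write $D=D_{\tilde H}$. Let $\Lambda_T=d\tilde Q_T^N/d\tilde P_T^N$. Let $\mathcal E$ be the set of data arrays on $\tilde H$ such that

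- $|\log\Lambda_T-ND_T|\le\epsilon N$ for every ancestral $T$, and
- the rival has at least the likelihood of $\mathrm{pa}(o)$.

Under $\tilde Q^N$, the first condition has probability $1-o(1)$ by the law of large numbers. The second has probability at least $1/2$, since exchanging $X_B$ and $X_{B'}$ preserves $\tilde Q$. Hence, for large $N$,
$$\tilde P^N(\mathcal E)\ge\tfrac13e^{-N(D+\epsilon)},\qquad\tilde P^N(\mathcal E\mid\mathbf x_T)\le e^{-N(D-D_T-2\epsilon)}\quad\text{a.s.}\tag{6}$$
The second bound follows from $\mathbb E_{\tilde P^N}[\Lambda_{\tilde H}\mid\mathbf x_T]=\Lambda_T$ and Markov's inequality.

Let $\Xi$ count the copies of $\tilde H$ whose data lie in $\mathcal E$. All $a_u$ in $\tilde H$ are positive by Lemma 1(b), so $\mathbb E\Xi=\Theta(M^{w(\tilde H)})\tilde P^N(\mathcal E)$. Embeddings with disjoint images contribute independent indicators. Two copies that intersect do so in an ancestral set. Conditioning on the first and applying (Ext) and (6) to the second gives
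$$\operatorname{Var}\Xi\le\mathbb E\Xi\sum_{T\ne\emptyset}O\bigl(M^{w(\tilde H)-w(T)}\bigr)e^{-N(D-D_T-2\epsilon)}.$$
Therefore
$$\frac{\operatorname{Var}\Xi}{(\mathbb E\Xi)^2}\le\sum_{T\ne\emptyset}M^{-F(T)+3c\epsilon+o(1)}\to0.$$
Thus $\Xi>0$ with probability tending to one. By the tie-breaking rule, $\hat f_{\rm ML}$ errs whenever $\Xi>0$. $\square$

*Proof of Corollary 1.* Since $P^*$ is monotone in $N$, we may ignore the finitely many values of $c$ excluded in Theorem 1.

If $H$ has $n_0$ nodes below the top layer, then $w(H)=|H|-Sn_0$. Its number of edges lies between $|H|-1$ and $Sn_0$. So $w(H)>0$ exactly when $H$ is a complete $S$-ary tree reaching layer $L$, and then $w(H)=1$.

In such a tree, call a node together with all its ancestors a *branch*. Each branch has weight one. A cut is a disjoint union of $k$ branches, and $r(Z)=S-k$. Enlarging a cut cannot increase $E_{H,Z}$, by Jensen's inequality. There are three cases.

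- The cut avoids the branch of some parent of $o$. Enlarge it to the union of the parent branches it meets. This does not decrease $r$, and gives a cut in the first term of (3).
- The cut meets every parent branch and $k>S$. Taking $\rho=1$ gives $c(H,Z)\le0$.
- The cut meets every parent branch and $k=S$. Enlarge it to $S-1$ parent branches and one grandparent branch. This keeps $r=0$. Since $E$ is nondecreasing in $\rho$ by Lemma 2, the resulting cost is one in the second term of (3).

Thus $c_-=\max_{w(H)>0}c(H)$. By Lemma 2, $c_+=\max_{w(H)\ge0}c(H)$. Parts (A) and (C) now follow from Theorem 1.

In case (B), some $H$ of weight zero has $c(H)>c$. Its number of copies has mean $\Theta(1)$ and, by (Ext) and Lemma 1(a), second moment $O(1)$. So $H$ occurs with probability bounded below, and $\limsup P^*<1$.

For the other bound, it suffices to show that all true pedigrees are complete trees with probability bounded below. Let $m=M/L$, and call two nodes of a layer *related* if they are equal or have a common ancestor. Suppose all pedigrees above layer $l$ are complete trees, and layer $l+1$ has $O(m)$ related pairs. This holds for $l=L-1$.

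A random parent set has fewer than $S$ members, or two distinct related members, with probability $O(1/m)$. So all $m$ nodes of layer $l$ avoid these events with probability bounded below. Conditionally on this, their parent sets are independent, and each contains a given node with probability $O(1/m)$. Layer $l$ then has $O(m)$ related pairs in expectation, and Markov's inequality continues the induction with probability at least $1/2$.

Finally, take $l=L-1$ and $U=\{1,\dots,S\}$. Comparing two disjoint parent sets and using convexity of KL divergence gives $\mathbb I(Y;X_U)\le K_{\max}$. Hence $E_{l,U}(\rho)\le\rho K_{\max}$ and $c_-\ge(S+1)/K_{\max}$. $\square$

*Proof of Theorem 2.* Decode from the top down. Once a layer is decoded, estimate each table used in it by add-one frequencies at the lowest-numbered node using that table.

For a node $v$ and candidate $\pi$, let $A$ consist of $\pi$ and its ancestors in the decoded network. Let $\hat P_A$ be the product of the estimated tables on $A$, and let $\hat Q$ be the empirical law of $(X_A,X_v)$. Choose $\pi$ to maximize
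$$N\,\mathbb{KL}(\hat Q\|\hat P_A\otimes\hat Q_v)-w(A)\log M-|\pi|N^{3/4}.$$
There are $O(M^{S+1})$ scores, each computed in $O(N)$ operations. By Theorem 1, it suffices to show that this estimator errs on the event $c(\bar f)<c$ with vanishing probability.

Given $\bar f$, every parent configuration has probability bounded below by (A3). There are finitely many tables. So, with probability $1-o(1)$, all estimates computed with the true parent sets are accurate to $N^{-1/3}$. On this event, if the higher layers are correct, replacing $\hat P_A$ by $P_A$ changes every score by $O(N^{2/3})$.

Consider an error in the highest incorrect layer, and define $(H,Z,H',Z')$ as in Step 1. Now only $H$ need be good. The chain rule gives
$$\mathbb{KL}(\hat Q\|P_A\otimes\hat Q_v)=\mathbb{KL}(\hat Q_{Z,v}\|P_Z\otimes\hat Q_v)+J_Z(\hat Q),$$
and the first term is common to both candidates. For a constant $C$, the error therefore implies
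$$NJ_{Z'}(\hat Q')-r'\log M\ge t:=NJ_Z(\hat Q)-r\log M+(|\pi'|-|\pi|)N^{3/4}-CN^{2/3}.$$

Condition on the copy of $H$ and its data, which determine $t$. There are $N^{O(1)}$ empirical laws, and a given rival copy has empirical law $Q'$ with conditional probability at most $e^{-NJ_{Z'}(Q')}$ [16, Chapter 2]. By (Ext), some rival satisfies the inequality with probability at most $\min\{1,N^{O(1)}e^{-t}\}$.

If $Z=A$, then $|\pi'|>|\pi|$, so $t\ge N^{3/4}/2$ for large $N$. The expected number of copies of $H$ is $O(1)$ by Lemma 1(b), and this contribution vanishes.

If $Z$ is a cut, choose $\rho$ with $\Phi_{H,Z}(\rho)<0$. The conditional probability is at most $M^{\rho r+o(1)}e^{-\rho NJ_Z(\hat Q)}$. Since $\Pr\{\hat Q=Q\}\le e^{-N\mathbb{KL}(Q\|P)}$, Lemma 2 bounds the total over embeddings of $H$ by $M^{\Phi_{H,Z}(\rho)+o(1)}\to0$. $\square$

### Proofs for Commonly Used Bayesian Networks

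*Proof of Corollary 2.* (A) The pedigrees with two, one and no parents have weights $1,0,-1$. The first has cost $c_-$, which does not depend on $p$. The second has cost
$$\frac1{\log2+p\log p+(1-p)\log(1-p)},$$
which tends to infinity as $p\to1/2$. For $c\in(c_-,c_+)$, Theorem 1 shows that $P^*$ is, up to $o(1)$, the probability that no node has exactly one parent. With $m=M/2$, this is
$$\Bigl(1-\frac m{1+m+\binom m2}\Bigr)^m\to e^{-2}.$$

(B) Nodes below the top layer have weight zero. A pedigree of weight zero thus contains no top node, so its cuts have $r=0$, and $c_+=c_-$. With $\beta=2\sqrt{p(1-p)}$, expanding the square in (2) gives
$$e^{-E_{l,\{1\}}(1)}=\frac{1+\beta}2,\qquad e^{-E_{l,1,1}(1)}=1-2p(1-p)(1-\beta).$$
As $p\to0$, the first term of (3) stays bounded and the second is asymptotic to $1/(2p)$. $\square$

*Proof of Corollary 3.* Take $l=L-1$ and $U=\{1\}$ in (3). Lemma 2 gives $c_-\ge2/I$, where $I=\mathbb I(Y;X_1\mid X_2,\dots,X_S)$.

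For noisy-OR, condition on $X_2,\dots,X_S$. The probability that $Y=0$ is $q=d\,\theta^{X_1/S}$ for some $d\le\theta$. Its variance is at most $\theta(1-\theta)d^2(\log\theta)^2/S^2$, and its mean satisfies $(1-\theta)d\le\bar q\le1/2$. The KL divergence between Bernoulli laws is at most $(q-\bar q)^2/(\bar q(1-\bar q))$. Hence $I\le2(\theta\log\theta)^2/S^2$.

For the logistic model, Bernoulli laws whose log-odds differ by $t$ have KL divergence at most $t^2/8$. Using $X_1=1/2$ as the reference gives $I\le b^2/32$.

Now let $S|b|\le0.9$, so the derivative of the sigmoid exceeds $1/5$ on the relevant range. Every node then has conditional variance at least $1/5$ given the higher layers. If a cut omits $k$ parents of the sink, the sum of the sink's parents has variance at least $k/5$ given $X_Z$. Pinsker's inequality gives $I_{H,Z}\ge2kb^2/125$. By Lemma 1(c), $r(Z)/I_{H,Z}\le62.5/b^2<c_-$, so $c_+=c_-$. $\square$

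*Proof of Corollary 4.* Let $\sigma^2\tau$ be the variance of the average of the sink's parents given $X_Z$. Gaussian integration in (2) gives
$$E_{H,Z}(\rho)=\frac\rho2\log\Bigl(1+\frac\tau{1+\rho}\Bigr).$$
Suppose $Z$ omits $k$ parents of the sink. Their own noise terms give $\tau\ge k/S^2$. With $x=1/(2S^2)$, Lemma 1 and the choice $\rho=1$ yield
$$c(H,Z)\le\frac{2(1+k)}{\log(1+kx)}.$$
For $k=1$ this equals $c_G$. For $2\le k\le S$ we have $kx\le1/4$, so
$$\log(1+kx)\ge\frac{4kx}5\ge\frac{1+k}2\log(1+x).$$
Thus $c(H)\le c_G$ for every pedigree.

Conversely, take a sink in layer $L-1$ with $S$ parents, all of these nodes belonging to classes of size $\Theta(M)$. Let $Z$ omit one parent. Then $w(H)=r(Z)=1$ and $\tau=1/S^2$. Substituting $s=1/(1+\rho)$ gives
$$c(H,Z)=\inf_{1/2\le s<1}\frac2{(1-s)\log(1+s\tau)}.$$
Both $s(1-s)$ and $\log(1+s\tau)/s$ decrease on this interval. So the infimum is attained at $s=1/2$ and equals $c_G$. Theorem 1 completes the proof. $\square$
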